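# Learning and Prediction in Linear Dynamical Systems with Unknown Monotone Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that does not know a partially observed linear dynamical system can still predict its outputs almost as well as the Kalman filter, with regret polylogarithmic in the horizon $T$. Much less is known about Wiener systems, in which each output is read through an unknown nonlinear sensor. In this paper, we study Gaussian Wiener systems whose sensors are only assumed to be strictly increasing. We make two contributions. (1) We give a polynomial-time forecaster whose regret against the optimal predictor is polynomial in $\log T$ and in the range of the latent outputs. The sensors need not be continuous, and the inputs may be chosen adversarially in closed loop. For stable systems the regret is $\mathrm{polylog}(T)$. (2) We show that the dependence on $\log T$ and on the range cannot be removed. The forecaster treats the inverse system as a normalizing flow, overparameterized so that maximum likelihood becomes a convex program.

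## 1 Introduction

The finite-time theory of learning linear dynamical systems is well developed. An unknown system can be identified from one trajectory in polynomial time (e.g., Bakshi et al., 2023). Its outputs can be predicted online with polylogarithmic regret against the Kalman filter (Ghai et al., 2020; Rashidinejad et al., 2020; Tsiamis and Pappas, 2023). These results need a linear readout. Physical sensors are often nonlinear, and frequently all one knows is that a larger signal gives a larger reading.

Finite-time results for nonlinear systems assume much more than this. Foster et al. (2020) require an observed state and a known nonlinearity. Mhammedi et al. (2020) allow an unknown observation map, but require a decodable state, a regression oracle for the decoder, and inputs designed by the learner. Appendix I reviews further work. We first introduce the problem and the idea on which our solution rests.

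**Wiener systems.** A linear system followed by a static nonlinearity is called a Wiener system. We ask the following question.

> Can a polynomial-time learner that knows neither the linear system nor its monotone sensors have polylogarithmic regret against the predictor that knows both?

There are two obstacles. The likelihood is non-convex, because unknown filter coefficients multiply an unknown function. The class of monotone functions is also large: even without dynamics, online isotonic regression has regret of order $T^{1/3}$ (Kotłowski et al., 2016). If the latent outputs are stationary and Gaussian, one can read a sensor off the marginal distribution of its readings (Chen and Fan, 2006; Liu et al., 2009). General inputs destroy this property.

**Normalizing flows.** An autoregressive flow is a monotone triangular map from data to independent noise, fitted by the change-of-variables likelihood. Shah, Deshpande and Goyal (2022) obtained training guarantees for flows by choosing the parameterization to make the loss convex. They model the derivative of the map and sum it with positive quadrature weights. With an exponential base distribution, the loss is then

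$$
(\text{a positively weighted sum of derivatives})-(\text{the log-derivative at the data}). \tag{1.1}
$$

They handle the remaining non-convexity by overparameterization. The inverse of a Wiener system is an autoregressive flow from readings to Kalman innovations, and we apply the same plan to it.

### 1.1 Our Contributions

**A convex flow for Wiener systems.** We parameterize the inverse sensor by its positive increments at the observed readings. Our overparameterization uses no neural network. It keeps two copies of the inverse sensor for each filter coefficient, and divides the log-Jacobian among the copies with learned weights. The resulting loss is jointly convex, and it equals the original loss when the copies agree.

**Analysis without smoothness.** We show that this loss is the sum of a squared error, a loss of the form (1.1) with random positive weights, and small terms. The part of the form (1.1) forces the copies to have nearly the correct slope wherever there are data. It therefore replaces a smoothness assumption, and gives parametric rates over the class of all strictly increasing sensors.

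In summary:

- We answer the question above affirmatively for stable Gaussian systems with any number of outputs. To our knowledge, this is the first polylogarithmic regret bound for unknown dynamics and unknown nonparametric sensors, even without a computational requirement.
- The same program recovers the innovations with polylogarithmic total squared error. Under excitation conditions, it recovers the inverse sensors and the filter at rate $\tilde O(T^{-1/2})$.
- We prove lower bounds that are logarithmic in $T$ and linear in the latent range.

**Paper outline.** Section 2 contains preliminaries. Section 3 describes the difficulties and the lower bounds. Section 4 gives our model and main results, and Section 5 concludes. Appendix A outlines the proofs.

## 2 Preliminaries

### 2.1 Problem of prediction in Wiener systems

The system has inputs $u_t\in[-1,1]^r$, latent outputs $\zeta_t\in\mathbb R^p$, and a hidden state of any dimension:

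$$
x_{t+1}=\mathbf Ax_t+\mathbf Bu_t+\xi_t,\qquad \zeta_t=\mathbf Cx_t+\xi'_t,\qquad y_{t,j}=g_j(\zeta_{t,j}).
$$

The noises are independent i.i.d. centered Gaussian sequences. Each sensor $g_j:\mathbb R\to\mathbb R$ is strictly increasing. The learner sees only the inputs and the readings $y_t$. The input $u_t$ is any measurable function of $y_1,\dots,y_t$ and independent randomness. This function may depend on the unknown system and sensors.

As in Tsiamis and Pappas (2023), the Kalman filter starts in steady state. That is, $x_1$ is an independent centered Gaussian whose covariance solves the filtering Riccati equation. We assume that the innovation covariance $\mathbf\Sigma$ is positive definite, and that $\bar{\mathbf A}=\mathbf A-\mathbf K\mathbf C$ is stable, where $\mathbf K$ is the Kalman gain.

Let $F_{t,j}$ be the true conditional distribution function of $y_{t,j}$, given the earlier rounds and $y_{t,1},\dots,y_{t,j-1}$. From the same information, the learner outputs a nondecreasing function $\hat F_{t,j}:\mathbb R\to[0,1]$. Its regret is

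$$
\mathrm{Reg}_T=\sum_{t\le T}\sum_{j\le p}\ \sup_{y}\big|\hat F_{t,j}(y)-F_{t,j}(y)\big|^2 .
$$

To forecast a sensor from earlier rounds alone, list that sensor first. For bounded readings, $\mathrm{Reg}_T$ controls the usual square-loss regret (Corollary 4.2).

### 2.2 Linear analysis

Rescaling a latent coordinate only changes its sensor. We may therefore assume $\mathbf\Sigma=\mathbf U\mathbf U^\top$, with $\mathbf U$ lower triangular and having unit diagonal. The sensors are injective, so readings and latent outputs generate the same filtration. Unrolling the Kalman filter (Anderson and Moore, 1979) gives

$$
\zeta_t=\mathbf A_0\zeta_t+\sum_{k=1}^{t-1}(\mathbf A_k\zeta_{t-k}+\mathbf B_ku_{t-k})+e_t, \tag{2.1}
$$

where $e_t\sim N(0,I)$ is independent of the past. Here $\mathbf A_0=I-\mathbf U^{-1}$ is strictly lower triangular, $\mathbf B_0=0$, and $[\mathbf A_k\ \mathbf B_k]=\mathbf U^{-1}\mathbf C\bar{\mathbf A}^{k-1}[\mathbf K\ \mathbf B]$ for $k\ge1$.

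The learner is given $T$, a confidence level $\delta$, and a range bound $D\ge1$. It is also given $\Gamma\ge1$ and $\alpha\in(0,1)$ such that the absolute entries of $[\mathbf A_k\ \mathbf B_k]$ sum to at most $\Gamma\alpha^k$ for all $k\ge0$. Put

$$
N=pT,\quad M=\frac{\Gamma}{1-\alpha},\quad H=\Big\lceil\frac{\log(MDN)}{1-\alpha}\Big\rceil,\quad \ell_0=\sqrt{2\log(4N/\delta)},\quad D'=\lceil D+2\ell_0\rceil,\quad B=2pD'.
$$

**Scalar form.** We place the sensors in disjoint windows of one line. Number the readings by $s=(t-1)p+j$, and set $o_j=(2j-1)D'$, $z_s=\zeta_{t,j}+o_j$ and $e_s=e_{t,j}$. Truncating (2.1) at lag $H$ gives

$$
z_s=m_s+e_s,\qquad m_s=\sum_{l=1}^K a^*_l\,\chi_{s,l}\,z_{s-k_l}+\langle b^*,X_s\rangle+\eta_s . \tag{2.2}
$$

The terms are as follows.

- The index $l$ runs over the entries $(j,i)$ of $\mathbf A_k$ for $0\le k\le H$, with $i<j$ when $k=0$. Its delay is $k_l=kp+j-i\ge1$.
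- The mask $\chi_{s,l}$ is $1$ if reading $s$ belongs to sensor $j$ and $s>k_l$. Otherwise it is $0$.
- The observed vector $X_s\in\mathbb R^q$ lists the masks, the $p$ indicators of the current sensor, and these indicators times the last $H$ inputs. The first two groups absorb the offsets $o_j$.
- The term $\eta_s$ is the truncation error.

Thus $K+q=O(p(p+r)H)$ and $\|a^*\|_1\le M$. Both $\|b^*\|_2$ and $\|X_s\|_2$ are at most $R=3pMB\sqrt q$. The mean $m_s$ is predictable, and $e_s$ is standard Gaussian given the past.

Let $\mathcal A$ be the event that $\max_t\|\zeta_t\|_\infty\le D$ and $\max_s|e_s|\le\ell_0$. The second condition fails with probability at most $\delta/2$. On $\mathcal A$ we have $|\eta_s|\le MD\alpha^H\le1/N$. Moreover, $z_s$ and $m_s$ lie in the window $[o_j-D',o_j+D']\subseteq[0,B]$, at distance at least $\ell_0$ from its ends.

In particular, on $\mathcal A$ the learner knows the order of the $z_s$. It sorts first by sensor and then by reading.

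## 3 Obstacles to Learning

### 3.1 Problems in analyzing the likelihood

Suppose $n$ readings have been seen. Represent the inverse sensors by a step function $h$ with a jump $d_i>0$ at reading $i$. The flow loss is

$$
\frac12\sum_{s\le n}\Big(h(z_s)-\sum_l a_l\chi_{s,l}h(z_{s-k_l})-\langle b,X_s\rangle\Big)^2-\sum_{i\le n}\log d_i . \tag{3.1}
$$

We write $h$ as a function of the latent value, but computing $h(z_s)$ requires only the order of the readings. In these coordinates, the correct $h$ is the identity.

The products $a_lh$ make (3.1) non-convex. One could replace each product by a free function. However, these new functions would not appear in the log-Jacobian, and fitting them would be a nonparametric regression. We need a relaxation that keeps them tied to $h$.

### 3.2 Lower bounds

**Theorem 3.1.** *For every forecaster and every $T\ge2$, the following hold with $p=1$.*

*(a) There is a stable system, and a sensor, for which $\mathbb E\,\mathrm{Reg}_T\ge\frac16\log(1+T/2)$.*

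*(b) For the known system $\zeta_{t+1}=\zeta_t+1+e_{t+1}$, there is a sensor for which $\mathbb E\,\mathrm{Reg}_T\ge c_0T$. Here $c_0>0$ is an absolute constant.*

In (b), the latent range is at most $2T$ with probability tending to one. A general regret bound must therefore grow at least linearly in $D$. This separates unknown sensors from linear ones, for which marginally stable systems admit polylogarithmic regret.

## 4 Overparameterized Flow

### 4.1 Our model

**Parameters.** Let $v=(l,\pm)$ range over $2K$ copies. Copy $v$ has a weight $w_v$ and jumps $d_{v,i}$. The parameter $\theta=(w,d,b)$ lies in the convex set

$$
\Theta_n=\Big\{w_v\ge0,\ \ \sum_vw_v=1,\ \ d_{v,i}\ge0,\ \ \sum_{i\le n}d_{v,i}\le Bw_v,\ \ \|b\|_2\le R\Big\}.
$$

Define

$$
h_v(c)=\sum_{i\le n}d_{v,i}\mathbf 1\{z_i\le c\},\qquad h=\sum_vh_v,\qquad d_i=\sum_vd_{v,i},\qquad a_l=M(w_{l,+}-w_{l,-}),
$$

$$
\mu_s(\theta)=M\sum_l\chi_{s,l}\,(h_{l,+}-h_{l,-})(z_{s-k_l})+\langle b,X_s\rangle\qquad(s\le n+1).
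$$

**Loss.** With the convention $0\log(0/0)=0$, let

$$
\mathcal L_n(\theta)=\frac12\sum_{s\le n}\big(h(z_s)-\mu_s(\theta)\big)^2+\sum_{i\le n}\sum_vw_v\log\frac{w_v}{d_{v,i}} . \tag{4.1}
$$

The residuals are linear in $\theta$, and relative entropy is jointly convex. Hence $\mathcal L_n$ is convex.

The inner sum over $v$ equals $-\log d_i+\mathrm{KL}\big(w\,\|\,(d_{v,i}/d_i)_v\big)$. So (4.1) reduces to (3.1) when $h_v=w_vh$ for all $v$. Otherwise it charges for the disagreement between the copies at every reading.

**Forecast.** Before reading $s=n+1$, which belongs to sensor $j$, compute $\hat\theta_n\in\Theta_n$ with $\mathcal L_n(\hat\theta_n)\le\min\mathcal L_n+1$. Let $\hat h_j(y)$ be the sum of the fitted jumps $d_i$ over all readings of sensors $1,\dots,j-1$, and over the readings of sensor $j$ that are at most $y$. Output

$$
\hat F_{t,j}(y)=\Phi\big(\hat h_j(y)-\mu_s(\hat\theta_n)\big).
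$$

Throughout, $\Phi$ and $\varphi$ are the standard Gaussian distribution function and density. The first forecast is arbitrary.

### 4.2 Theoretical analysis

Let $\Lambda=(q+K)M^2B^3\log^3(2NBMKqR/\delta)$. This is bounded by a polynomial in $p,r,\Gamma,1/(1-\alpha),D$ and $\log(T/\delta)$. It does not involve the sensors or the state dimension. The letter $C$ denotes absolute constants.

**Theorem 4.1 (regret).** *The forecaster runs in time polynomial in $T$ and $\Lambda$. For all strictly increasing sensors and all input policies, with probability at least $1-\delta$, either $\max_{t\le T}\|\zeta_t\|_\infty>D$ or*

$$
\mathrm{Reg}_T\le C\Lambda^2 .
$$

*If $\mathbf A$ is stable, a choice $D=O(\sqrt{\log(2T/\delta)})$ gives $\mathrm{Reg}_T=O(\log^{11}(2T/\delta))$ with probability at least $1-2\delta$. The hidden constants depend only on the linear system and on $\Gamma,\alpha$.*

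The first bound also covers unstable systems whose outputs are kept in range by feedback.

**Corollary 4.2 (square loss).** *Suppose the readings lie in $[0,1]$. Let $\hat y_{t,j}=\int_0^1(1-\hat F_{t,j})$, and let $y^*_{t,j}$ be the true conditional mean. With probability at least $1-2\delta$, either the range bound fails or*

$$
\sum_{t,j}(\hat y_{t,j}-y_{t,j})^2-\sum_{t,j}(y^*_{t,j}-y_{t,j})^2\le C\Lambda^2 .
$$

**Theorem 4.3 (estimation).** *With probability at least $1-\delta$, either the range bound fails or the final fit $\hat\theta_N$ has the following properties.*

*(i) Innovations. The residuals $\hat e_s=h(z_s)-\mu_s(\hat\theta_N)$ satisfy $\sum_{s\le N}(\hat e_s-e_s)^2\le C\Lambda$.*

*(ii) Sensors. Let $W_j\subseteq[-D,D]$ be an interval on which the average predictive density $\frac1T\sum_t\varphi(c-\zeta_{t,j}+e_{t,j})$ is at least $\kappa>0$. Then*

$$
\sup_{c,c'\in W_j}\big|\hat h_j(g_j(c'))-\hat h_j(g_j(c))-(c'-c)\big|\le \frac{C\Lambda}{\sqrt{\kappa T}} .
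$$

*(iii) Filter. Fix such an interval for every sensor. Let $\mathcal T$ be the set of $t>H$ with $\zeta_{t-k,i}\in W_i$ for all $i$ and all $0\le k\le H$. Let $Z_{t,j}$ and $\vartheta_j$ be the regressors and coefficients in row $j$ of (2.1), up to lag $H$. Let $\hat\vartheta_j$ be the corresponding entries of the fitted $(a,b)$. If the centered Gram matrix of $(Z_{t,j})_{t\in\mathcal T}$ is at least $\kappa TI$, then*

$$
\|\hat\vartheta_j-\vartheta_j\|_2\le \frac{CM\Lambda}{\kappa\sqrt T}.
$$

**Proof outline.** Expand the square in (4.1) around the true innovations. The difficult term is $\sum_se_sh(z_s)$, which is not a martingale because $z_s$ depends on $e_s$. Let $\underline m_s$ be $m_s$ rounded down to a grid. Exchanging sums gives

$$
\sum_se_s\big(h(z_s)-h(\underline m_s)\big)=\sum_id_i\sum_se_s\big(\mathbf 1\{z_s\ge z_i\}-\mathbf 1\{\underline m_s\ge z_i\}\big).
$$

Since $\mathbb E[e\mathbf 1\{e\ge x\}]=\varphi(x)$, the coefficient of $d_i$ is close to the density of data points near $z_i$. After adding a regularizing constant, it is a positive number $S_i$. Together with the log-Jacobian we obtain $\sum_i(S_id_i-\log d_i)$, which has the form (1.1). This is minimized at $d_i=1/S_i$, the typical latent spacing between readings.

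The excess of this term controls how far each copy is from having slope one. That control is strong enough to bound the noise uniformly over $\Theta_n$, after a component of dimension $O(\Lambda)$ is removed. We then exhibit one good parameter and deduce that every near-minimizer is good. Finally, potential arguments turn the in-sample bound into a regret bound.

## 5 Conclusions and Limitations

We showed that unknown monotone sensors cost only polylogarithmic regret in the prediction of stable Gaussian linear systems, and that a convex flow attains this.

The main limitations are the following. (1) All noise enters before the sensor, and the sensor is strictly increasing. Quantization and noise after the sensor change the optimal filter and are not covered. (2) We assume Gaussian noise and a steady-state start. (3) The exponents are not optimized, and they do not match those of Theorem 3.1. (4) The forecaster solves a new program at every step, and we have not evaluated it experimentally.

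## A Outline

Appendix B fixes notation, and Appendix C defines the one high-probability event used to analyze the program. Appendices D–F are deterministic on that event. Appendix D couples the copies to the identity, Appendix E constructs a good parameter, and Appendix F analyzes near-minimizers. Appendix G proves the results of Section 4, and Appendix H proves Theorem 3.1. Related work and standard facts are in Appendices I and J.

## B Notations

Set

$$
L=C_0\log(2NBMKqR/\delta),\qquad \omega=1/\lceil C_1ML\rceil,\qquad \lambda=L/\omega,\qquad Q=B/\omega .
$$

We choose the absolute constant $C_1$ large, and then $C_0$ large in terms of $C_1$. In Appendices C–F, the constants $C$ depend on neither choice. Note that $Q\ge BML$.

**Cells.** Divide $(0,B]$ into $Q$ cells $J=(c_J,c_J+\omega]$. Intervals $I$ are open on the left and closed on the right. For real $c$, let $\underline c$ be the largest multiple of $\omega$ strictly below $c$. Let $\mathcal J(c,c')$ be the set of cells that meet the closed segment between $c$ and $c'$. The *fine grid* divides each cell into $2^{k_*}$ equal parts, where $N+1\le2^{k_*}\le2N+2$.

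**Densities.** For $n\le N$, define

$$
\nu_n(c)=\lambda+\sum_{s\le n}\varphi(c-m_s),\qquad S_n(c)=\lambda+\sum_{s\le n}e_s\big(\mathbf 1\{z_s\ge c\}-\mathbf 1\{\underline m_s\ge c\}\big).
$$

Let $\mathcal N_n(I)$ count the $s\le n$ with $z_s\in I$. When $n$ is fixed we drop it, and write $\nu_J=\nu_n(c_J)$ and $S_i=S_n(z_i)$. Note that $\nu_J\omega\ge L$. The $z_s$ are almost surely distinct.

**Features.** Let $\Psi_s$ be the predictable vector with blocks

$$
X_s,\qquad (\chi_{s,l}z_{s-k_l})_l,\qquad (\mathbf 1\{m_s\in J\})_J,\qquad (\chi_{s,l}\mathbf 1\{z_{s-k_l}\in J\})_{l,J}.
$$

Its dimension is $P=q+K+(K+1)Q$. It is used only in the analysis. Put

$$
\varepsilon_0=(4R^2+4PM^2B^2)^{-1},\qquad V_n=\varepsilon_0I+\sum_{s\le n}\Psi_s\Psi_s^\top,\qquad E=PQBL .
$$

Then $QL^2\le E=O(\Lambda)$. We write $\|\beta\|_V^2=\beta^\top V\beta$. Unmarked norms of sequences are Euclidean norms over $s\le n$.

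## C Preliminaries

**Lemma C.1 (regularity of $\nu$).** *For all $c$,*

$$
|\nu_n'(c)|\le\sum_{s\le n}|c-m_s|\,\varphi(c-m_s)\le\sqrt L\,\nu_n(c).
$$

*In particular, $\nu_J/2\le\nu_n\le2\nu_J$ on the closure of $J$.*

*Proof.* The function $x\varphi(x)$ decreases for $x\ge1$, so $|x|\varphi(x)\le\sqrt L\,(\varphi(x)+\varphi(\sqrt L))$. Sum this over $s$ and use $N\varphi(\sqrt L)\le1\le\lambda$. The last claim follows from $\omega\sqrt L\le1/2$. ∎

**Lemma C.2 (concentration).** *There is an event $\mathcal E$ of probability at least $1-\delta/2$ such that the following hold on $\mathcal A\cap\mathcal E$, for all $n\le N$ and all cells $J$.*

*(a) For every interval $I\subseteq J$,*

$$
\Big|\mathcal N(I)-\int_I\nu\Big|\le C\big(\sqrt{L\nu_J|I|}+L\big).
$$

*Hence $\mathcal N(I)\le C(\nu_J|I|+L)$ and $\mathcal N(J)\le C\nu_J\omega$.*

*(b) For every $c\in J$, $|S(c)-\nu(c)|\le CL\sqrt{\nu(c)}\le\nu(c)/2$. Hence $\nu_J/4\le S(c)\le3\nu_J$.*

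*(c) For every $l$, and every $I\subseteq J$ with endpoints on the fine grid and $\nu_J|I|\ge L$,*

$$
\Big|\sum_{s\le n}e_s\chi_{s,l}\mathbf 1\{z_{s-k_l}\in I\}\Big|\le CL\sqrt{\nu_J|I|}.
$$

*(d) At most $C\nu_J$ indices $s\le n$ have $J\in\mathcal J(m_s,z_s)$.*

*(e) Both $\log\det(V_n/\varepsilon_0)$ and $\|\sum_{s\le n}e_s\Psi_s\|^2_{V_n^{-1}}$ are at most $CPL$.*

*Proof.* We apply Fact J.1 to a number of martingales that is polynomial in $N$, $K$ and $Q$. For large $C_0$, their total failure probability is at most $\delta/4$.

(a) Suppose first that $I$ has grid endpoints. The count has compensator $\int_I\nu-\lambda|I|$, and predictable variance at most $2\nu_J|I|$. Since $\lambda|I|\le L$, Fact J.1 gives the claim.

Each interval of the fine grid has $\int\nu\le2L$, so it contains at most $CL$ points. A general $I$ differs from an interval with grid endpoints by parts of at most two such intervals.

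(b) Fix a grid point $c$. Put $x=c-m_s$, and let $Y_s$ be the $s$-th summand of $S(c)$. Since $\underline m_s$ is predictable, $Y_s$ has conditional mean $\varphi(x)$.

If $\underline m_s<c$, then $Y_s=e_s\mathbf 1\{e_s\ge x\}$ and $x\ge-1$. Otherwise $Y_s=-e_s\mathbf 1\{e_s<x\}$ and $x<0$. In both cases the conditional second moment is $x'\varphi(x')+1-\Phi(x')$ for some $x'\in\{x,-x\}$ with $x'\ge-1$. This is at most $C(1+|x|)\varphi(x)$. By Lemma C.1, these moments sum to at most $C\sqrt L\,\nu(c)$.

Multiply $Y_s$ by $\mathbf 1\{|e_s|\le\sqrt L\}$. This changes nothing on $\mathcal A$, and it shifts each conditional mean by at most $2\varphi(\sqrt L)\le1/N$. Fact J.1 now gives a deviation of at most $C(L^{3/4}\sqrt{\nu(c)}+L^{3/2})\le CL\sqrt{\nu(c)}$.

For a general $c$, move right to the next grid point. The indicators $\mathbf 1\{\underline m_s\ge c\}$ do not change. By (a), $S$ changes by at most $CL^{3/2}$, while $\nu$ changes by at most $1$. The second inequality in (b) holds because $\nu\ge\lambda\ge C_1L^2$.

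(c) Truncate $e_s$ in the same way, which keeps its mean zero. The predictable variance is at most $\mathcal N(I)\le C\nu_J|I|$. Fact J.1 gives the bound $C(\sqrt{L\nu_J|I|}+L^{3/2})$, and $L\le\nu_J|I|$ finishes the claim.

(d) Let $x$ be the distance from $m_s$ to the nearer endpoint of $J$. If $m_s\notin J$, the event has conditional probability at most $1-\Phi(x)\le2\varphi(x)$. If $m_s\in J$, its probability is $1\le5\varphi(x)$. So the compensator is at most $5(\nu(c_J)+\nu(c_J+\omega))\le15\nu_J$. Apply Fact J.1 and $L\le\nu_J$.

(e) On $\mathcal A$ we have $\|\Psi_s\|_2^2\le R^2+KB^2+K+1$, which bounds the determinant. Then apply Fact J.2 with failure probability $\delta/4$. ∎

In Appendices D–G we work on $\mathcal A\cap\mathcal E$.

## D Coupling

Fix $1\le n\le N$. We first show that the numbers $1/S_i$ measure latent length. Let $\sigma(I)=\sum_{i:z_i\in I}1/S_i$.

**Lemma D.1 (lengths).** *For every interval $I\subseteq J$,*

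$$
\nu_J\,\big|\sigma(I)-|I|\big|\le C\big(\sqrt{L\nu_J|I|}+L\big).
$$

*Proof.* Write $I=(c,c']$ and $U(x)=\mathcal N((c,x])-\int_c^x\nu$. Integration by parts gives

$$
\sum_{z_i\in I}\frac1{\nu(z_i)}-|I|=\frac{U(c')}{\nu(c')}+\int_I\frac{U\nu'}{\nu^2}.
$$

By Lemma C.1, this is at most $C\sup_I|U|/\nu_J$ in absolute value. Lemma C.2(a) bounds $\sup_I|U|$ as required. Next, parts (a) and (b) of Lemma C.2 give

$$
\nu_J\sum_{z_i\in I}\Big|\frac1{S_i}-\frac1{\nu(z_i)}\Big|\le C(\nu_J|I|+L)\frac{L}{\sqrt{\nu_J}} .
$$

This also has the required size, because $L|I|\le1$ and $L\le\sqrt{\nu_J}$. ∎

Fix $\theta\in\Theta_n$ with finite loss. A copy with $w_v=0$ vanishes, and we omit it. Let $\gamma(x)=x-1-\log x\ge0$, and define

$$
G_v(I)=w_v\sum_{z_i\in I}\gamma\Big(\frac{S_id_{v,i}}{w_v}\Big),\qquad \bar G_v(I)=G_v(I)+w_vL,\qquad G=\sum_vG_v((0,B]).
$$

The error of copy $v$ is $f_v(c)=h_v(c)-w_vc$. The total error is $f(c)=\sum_vf_v(c)=h(c)-c$. Put

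$$
\mathrm{osc}_v(I)=\sup_{(c,c']\subseteq I}|f_v(c')-f_v(c)|,\qquad \Omega_v^2=\sum_J\nu_J\,\mathrm{osc}_v(J)^2,\qquad \Omega=\sum_v\Omega_v .
$$

**Lemma D.2 (coupling of the copies).** *For every interval $I\subseteq J$,*

$$
\nu_J\,\mathrm{osc}_v(I)\le C\Big(\sqrt{w_v\nu_J|I|\,\bar G_v(I)}+\bar G_v(I)\Big). \tag{D.1}
$$

*Moreover, $\Omega^2\le CB(G+QL)$.*

*Proof.* Since $\gamma(x)\ge(x-1)^2/(2\max\{1,x\})$, we have $|x-1|\le2\sqrt{\gamma(x)}+2\gamma(x)$. Put $x_i=S_id_{v,i}/w_v$. The increment of $f_v$ over $I'\subseteq I$ is

$$
w_v\sum_{z_i\in I'}\frac{x_i-1}{S_i}+w_v\big(\sigma(I')-|I'|\big).
$$

By Lemma C.2(b) and Cauchy–Schwarz, the first term is at most $C\nu_J^{-1}\big(\sqrt{w_v\mathcal N(I)G_v(I)}+G_v(I)\big)$ in absolute value. Bound $\mathcal N(I)$ by Lemma C.2(a), and the second term by Lemma D.1. This proves (D.1).

Now take $I=J$. If the first term of (D.1) is the larger one, then $\nu_J\mathrm{osc}_v(J)^2\le Cw_v\omega\bar G_v(J)$. Otherwise multiply (D.1) by the bound $\mathrm{osc}_v(J)\le Bw_v$, which follows from feasibility. In both cases,

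$$
\nu_J\,\mathrm{osc}_v(J)^2\le CBw_v\bar G_v(J).
$$

Sum over $J$ and take square roots. Then sum over $v$ by Cauchy–Schwarz, using $\sum_vw_v=1$. ∎

We next separate a finite-dimensional part of the error. For $s\le\min\{n+1,N\}$ and $c\in[0,B]$, let

$$
\tau_s(c)=f(c)-f(\underline m_s),\qquad \rho_s=M\sum_{v=(l,\pm)}\pm\chi_{s,l}\big(f_v(z_{s-k_l})-f_v(\underline z_{s-k_l})\big).
$$

Let $\beta\in\mathbb R^P$ have the blocks

$$
b^*-b,\qquad (a^*_l-a_l)_l,\qquad (f(c_J))_J,\qquad \big(-M(f_{l,+}-f_{l,-})(c_J)\big)_{l,J}.
$$

Since $|f_v|\le Bw_v$, we have $\varepsilon_0\|\beta\|_2^2\le1$. Substituting $h_v(c)=w_vc+f_v(c)$ in $\mu_s$ and using (2.2) gives

$$
h(c)-\mu_s(\theta)-(c-m_s)=\langle\beta,\Psi_s\rangle+\tau_s(c)-\rho_s+\eta_s . \tag{D.2}
$$

For $s\le n$, the left side at $c=z_s$ is the residual error $\Delta_s=h(z_s)-\mu_s(\theta)-e_s$.

**Lemma D.3 (coupling with the linear part).** *We have*

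$$
\tau_s(c)^2\le\Omega^2\sum_{J\in\mathcal J(m_s,c)}\frac1{\nu_J},\qquad \rho_s^2\le M^2\Omega^2\sum_l\frac{\chi_{s,l}}{\nu(\underline z_{s-k_l})}, \tag{D.3}
$$

*and $\|\beta\|_{V_n}\le\|\Delta\|+C\sqrt{BQ(G+QL)}$.*

*Proof.* The increment of $f_v$ between $\underline m_s$ and $c$ is at most $\sum_{J\in\mathcal J(m_s,c)}\mathrm{osc}_v(J)$ in absolute value. Cauchy–Schwarz and a sum over $v$ give the first bound. The second follows from $\mathrm{osc}_v(J)\le\Omega_v/\sqrt{\nu_J}$.

The first bound and Lemma C.2(d) give $\sum_{s\le n}\tau_s(z_s)^2\le CQ\Omega^2$. The triangle inequality and Lemma C.2(a) give

$$
\|\rho\|\le M\sum_v\Big(\sum_J\mathcal N(J)\,\mathrm{osc}_v(J)^2\Big)^{1/2}\le CM\sqrt\omega\,\Omega\le C\sqrt Q\,\Omega .
$$

Now use (D.2) at $c=z_s$, together with $\|\eta\|\le1$, $\varepsilon_0\|\beta\|_2^2\le1$ and Lemma D.2. ∎

## E Approximation

Define $\mathcal D(\theta)=\frac12\|\Delta\|^2+G$. The true spacings between the $z_i$ fluctuate too much to make $G$ small. We use rescaled values of $1/S_i$ instead.

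**Lemma E.1 (a good parameter exists).** *There is $\tilde\theta\in\Theta_n$ with $\mathcal D(\tilde\theta)\le CQL$.*

*Proof.* For each nonempty cell $J$, put $t_J=\omega/\sigma(J)$. Give each $z_i\in J$ the jump $\tilde d_i=t_J/S_i$. To the jump at the lowest point of $J$, add the total length of the run of empty cells immediately to its left. The jumps sum to at most $B$, and the resulting step function satisfies

$$
\tilde h(z_i)=c_J+t_J\,\sigma((c_J,z_i])\qquad(z_i\in J).
$$

Set $b=b^*$, $d_{v,i}=w_v\tilde d_i$, and

$$
w_{l,\pm}=\frac{\max\{\pm a_l^*,0\}}M+\frac{1-\|a^*\|_1/M}{2K}.
$$

This parameter is feasible. It has $a=a^*$, $h_v=w_v\tilde h$ and $G=\sum_i\gamma(S_i\tilde d_i)$.

*Bound on $\Delta$.* Let $z_i\in J$ and $I=(c_J,z_i]$. By Lemma D.1 and $\nu_J\omega\ge L$,

$$
|\tilde h(z_i)-z_i|\le|\omega-\sigma(J)|+\big|\sigma(I)-|I|\big|\le C\sqrt{L\omega/\nu_J}.
$$

Since $\mathcal N(J)\le C\nu_J\omega$, the squares sum to at most $C\omega^2QL$. Therefore

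$$
\|\Delta\|\le C(1+M)\omega\sqrt{QL}+1\le C\sqrt{QL}.
$$

*Bound on $G$.* First ignore the added lengths, so that cell $J$ contributes $\mathcal N(J)\gamma(t_J)$. Lemma D.1 gives $|1/t_J-1|\le C\sqrt{L/(\nu_J\omega)}$. There are two cases.

- If this bound is at most $1/2$, then $\gamma(t_J)\le CL/(\nu_J\omega)$. The contribution is at most $CL$.
- Otherwise $\nu_J\omega\le CL$, so $\mathcal N(J)\le CL$. We have $-\log t_J\le C$. Also $\sigma(J)\ge\mathcal N(J)/(3\nu_J)$, so $\mathcal N(J)t_J\le3\nu_J\omega\le CL$. The contribution is again at most $CL$.

Since $\gamma'\le1$, adding a length $x$ to the jump at $z_i$ raises $G$ by at most $S_ix$. This happens only when the preceding cell $J'$ is empty. In that case Lemma C.2(a) gives $\nu_{J'}\le C\lambda$, and so $S_i\le C\lambda$ by Lemmas C.1 and C.2(b). All added lengths together cost at most $C\lambda B=CQL$. ∎

## F Optimization

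**Lemma F.1 (decomposition of the loss).** *There is a number $\mathrm{const}_n$, independent of $\theta$, such that*

$$
\mathcal L_n(\theta)=\mathrm{const}_n+\mathcal D(\theta)-\lambda\sum_id_i+\sum_{s\le n}e_s\langle\beta,\Psi_s\rangle-\sum_{s\le n}e_s\rho_s .
$$

*Proof.* In this proof we drop terms that do not depend on $\theta$. The quadratic part of (4.1) is then $\frac12\|\Delta\|^2+\sum_se_s\Delta_s$. Expand $\Delta_s$ by (D.2). The term with $\eta_s$ is dropped, and the term with $\tau_s(z_s)$ becomes

$$
\sum_se_s\big(h(z_s)-h(\underline m_s)\big)=\sum_id_i(S_i-\lambda).
$$

Finally, $\sum_vw_v=1$ gives

$$
\sum_iS_id_i+\sum_{i,v}w_v\log\frac{w_v}{d_{v,i}}=G+n+\sum_i\log S_i .\qquad∎
$$

**Lemma F.2 (noise in the nonparametric part).** *For every $\theta\in\Theta_n$ with finite loss,*

$$
\Big|\sum_{s\le n}e_s\rho_s\Big|\le\tfrac14(G+QL^2).
$$

*Proof.* Fix $v=(l,\pm)$ and a cell $J$. Let

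$$
Y=\sum_{s\le n}e_s\chi_{s,l}\mathbf 1\{z_{s-k_l}\in J\}\big(f_v(z_{s-k_l})-f_v(c_J)\big).
$$

Bisect $J$ to depth $\lfloor\log_2(\nu_J\omega/L)\rfloor$, which is at most $\log_2(N+1)$. The resulting tree has at most $L$ levels, and its endpoints lie on the fine grid. Every interval in it has $\nu_J|I|\ge L$, and every leaf has $\nu_J|I|<2L$.

For $z\in J$, the interval $(c_J,z]$ is a disjoint union of two kinds of pieces. These are the left siblings of the right children that contain $z$, and an initial part of the leaf that contains $z$.

The increment of $f_v$ over a left sibling enters $Y$ multiplied by a sum of the kind in Lemma C.2(c), taken over the right child. In a leaf $I$, the relevant $|e_s|$ sum to at most $CL^{3/2}\le CL\sqrt{\nu_J|I|}$. Hence

$$
|Y|\le CL\sum_{I\text{ in the tree}}\sqrt{\nu_J|I|}\ \mathrm{osc}_v(I).
$$

Use (D.1) with $w_v\le\bar G_v(I)/L$ and $\nu_J|I|\ge L$. Each summand is at most $C|I|\bar G_v(I)/\sqrt L$. At depth $k$,

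$$
\sum_I|I|\,\bar G_v(I)=\omega2^{-k}G_v(J)+\omega w_vL .
$$

So $|Y|\le C\omega\sqrt L\,(G_v(J)+w_vL^2)$. Summing over $v$ and $J$ bounds $|\sum_se_s\rho_s|$ by $CM\omega\sqrt L\,(G+QL^2)$. The factor $CM\omega\sqrt L$ is at most $1/4$ when $C_1$ is large. ∎

**Theorem F.3 (near-minimizers are accurate).** *For every $1\le n\le N$, the fit $\hat\theta_n$ satisfies*

$$
\mathcal D\le CE,\qquad \Omega^2\le CBE,\qquad \|\beta\|_{V_n}^2\le CBQE .
$$

*Proof.* For any $\theta$ with finite loss, Lemmas C.2(e) and D.3 give

$$
\Big|\sum_se_s\langle\beta,\Psi_s\rangle\Big|\le C\sqrt{PL}\Big(\|\Delta\|+\sqrt{BQ(G+QL)}\Big)\le\tfrac14\|\Delta\|^2+\tfrac14G+CE .
$$

Also $0\le\lambda\sum_id_i\le\lambda B=QL$. Lemmas F.1 and F.2 therefore give

$$
|\mathcal L_n(\theta)-\mathrm{const}_n-\mathcal D(\theta)|\le\tfrac12\mathcal D(\theta)+CE .
$$

Apply this to $\hat\theta_n$ and to $\tilde\theta$, and use $\mathcal L_n(\hat\theta_n)\le\mathcal L_n(\tilde\theta)+1$. We get $\mathcal D(\hat\theta_n)\le3\mathcal D(\tilde\theta)+CE\le CE$, by Lemma E.1. The other two bounds follow from Lemmas D.2 and D.3. ∎

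**Lemma F.4 (running time).** *For any data, $\hat\theta_n$ can be computed in time polynomial in $n,K,q,M,B,R$.*

*Proof.* We have $\mathcal L_n\ge-n\log B$ on $\Theta_n$. Let $\theta^\circ$ be the point with $w_v=1/(2K)$, $d_{v,i}=B/(2Kn)$ and $b=0$. Its loss is polynomially bounded.

By convexity, for an inverse-polynomial $\epsilon$, restricting to $(1-\epsilon)\Theta_n+\epsilon\theta^\circ$ raises the minimum by at most $1/2$. On this set all $w_v$ and $d_{v,i}$ are at least inverse-polynomial, so the gradient is polynomially bounded. Projected gradient descent reaches accuracy $1/2$ in polynomially many steps. Each projection is a convex quadratic program together with a projection onto a ball. ∎

## G Generalization

At step $s\ge2$, the quantities $h,\beta,\tau_s,\rho_s,\Omega$ and $\nu$ refer to $n=s-1$ and $\theta=\hat\theta_{s-1}$. Define

$$
\epsilon_s^2=2\Omega^2\sum_J\frac{\varphi(c_J-m_s)}{\nu_{s-1}(c_J)} .
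$$

**Lemma G.1 (error in the shape of the forecast).**

$$
\sup_{c\in[0,B]}\big|\Phi(c-m_s+\tau_s(c))-\Phi(c-m_s)\big|\le C(\epsilon_s+1/N).
$$

*Proof.* We may assume $\epsilon_s\le\varphi(0)$, since otherwise the bound is trivial. Let $x_0$ be the largest number in $[0,\sqrt L]$ with $\varphi(x_0)\ge\epsilon_s$. Write $x=c-m_s$.

Suppose $|x|\le x_0$. Every $J\in\mathcal J(m_s,c)$ has $|c_J-m_s|\le|x|+\omega$, so $\varphi(c_J-m_s)\ge\varphi(x)/2$. By (D.3),

$$
|\tau_s(c)|\le\epsilon_s/\sqrt{\varphi(x)}\le\sqrt{\varphi(x)} .
$$

In particular $|x\tau_s(c)|\le1$. Since $\varphi(x+t)\le\varphi(x)e^{|xt|}$, the error at $c$ is at most $3\varphi(x)|\tau_s(c)|\le3\epsilon_s$.

Suppose $x>x_0$. The function $c-m_s+\tau_s(c)$ is $h(c)$ plus a constant, so it is nondecreasing. Comparing with the point $m_s+x_0$ shows that both values of $\Phi$ lie in $[\Phi(x_0)-3\epsilon_s,1]$. Moreover,

$$
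1-\Phi(x_0)\le2\varphi(x_0)\le2\max\{\epsilon_s,1/N\}.
$$

The case $x<-x_0$ is symmetric. ∎

**Theorem G.2 (cumulative error).** *Let*

$$
\mathrm{err}_s=\sup_{c\in[0,B]}\big|\Phi(h(c)-\mu_s(\hat\theta_{s-1}))-\Phi(c-m_s)\big|.
$$

*Then $\sum_{s=2}^N\mathrm{err}_s^2\le CE^2$.*

*Proof.* The function $\Phi$ is $1$-Lipschitz and $\mathrm{err}_s\le1$. So (D.2) and Lemma G.1 give

$$
\mathrm{err}_s^2\le C\big(\min\{1,\langle\beta,\Psi_s\rangle^2\}+\epsilon_s^2+\rho_s^2+N^{-2}\big).
$$

We sum the first three terms using Theorem F.3.

The first is at most $CBQE\min\{1,\|\Psi_s\|^2_{V_{s-1}^{-1}}\}$. By Fact J.3 and Lemma C.2(e), its sum is at most $CBQE\cdot PL=CE^2$.

For the second, note that $\varphi(c_J-m_s)=\nu_s(c_J)-\nu_{s-1}(c_J)\le\nu_{s-1}(c_J)$. Since $x\le2\log(1+x)$ on $[0,1]$, the ratios in $\epsilon_s^2$ sum over $s$ to at most $2\log(1+N)$ for each cell. Thus $\sum_s\epsilon_s^2\le CBE\cdot QL\le CE^2$.

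For the third, fix $l$. If $z_{s-k_l}$ is the $i$-th point to arrive in its cell $J$, Lemma C.2(a) gives $1/\nu_{s-1}(c_J)\le C\omega/i$. These terms sum over $s$ to at most $C\omega QL=CBL$. By (D.3),

$$
\sum_s\rho_s^2\le CM^2B^2KLE\le CE^2,
$$

because $P\ge KQ$ and $Q\ge BM$. ∎

**Proof of Theorem 4.1.** Outside an event of probability $\delta$, the range bound implies $\mathcal A\cap\mathcal E$. Fix a reading $s\ge2$ of sensor $j$ and a threshold $y$. Let $c^*=\sup\{c:g_j(c)\le y\}\in[-\infty,\infty]$. Then

$$
F_{t,j}(y)=\Phi(c^*+o_j-m_s).
$$

Clip $c^*+o_j$ to the window of sensor $j$, and call the result $c$. This changes the right side by at most $1-\Phi(\ell_0)\le1/N$.

By strict monotonicity of $g_j$, the value $\hat h_j(y)$ equals $h(c)$ or the left limit $h(c-)$. The supremum defining $\mathrm{err}_s$ covers both, since $\Phi$ is continuous. So the forecast error is at most $\mathrm{err}_s+1/N$. Theorem G.2 gives $\mathrm{Reg}_T\le CE^2=O(\Lambda^2)$. The running time follows from Lemma F.4.

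If $\mathbf A$ is stable, then $\zeta_t$ is the sum of a uniformly bounded response to the inputs and a centered Gaussian vector with uniformly bounded covariance. A union bound gives the stated $D$ with probability $1-\delta$. Then $q+K=O(\log(2T/\delta))$ and $B^2=O(\log(2T/\delta))$. Hence $\Lambda^2=O(\log^{11}(2T/\delta))$. ∎

**Proof of Corollary 4.2.** Index the readings by $s$, and let $\pi_s=\hat y_s-y_s^*$. This is predictable, and $\sum_s\pi_s^2\le\mathrm{Reg}_T$. The excess square loss is

$$
\sum_s\pi_s^2+2\sum_s\pi_s(y_s^*-y_s).
$$

By Hoeffding's lemma, $\exp\sum_{s\le n}\big(2\pi_s(y^*_s-y_s)-\pi_s^2/2\big)$ is a supermartingale. So with probability at least $1-\delta$, the excess is at most $\frac32\mathrm{Reg}_T+\log(1/\delta)$. ∎

**Proof of Theorem 4.3.** Take $n=N$. Part (i) is the bound on $\|\Delta\|^2$ in Theorem F.3.

By Lemma C.1, every cell that meets $W_j+o_j$ has $\nu_J\ge\kappa T/2$. By Cauchy–Schwarz, $f_v$ varies on $W_j+o_j$ by at most $\Omega_v\sqrt{2Q/(\kappa T)}$. Theorem F.3 gives $\Omega\sqrt Q\le CE$. Since $\hat h_j(g_j(c))=h(c+o_j)$, summing over $v$ proves (ii).

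For (iii), let $s$ be the reading of sensor $j$ in a round $t\in\mathcal T$. The masks and sensor indicators are the same for all such $s$. Therefore, for a constant independent of $t$,

$$
\langle\hat\vartheta_j-\vartheta_j,Z_{t,j}\rangle=\mathrm{const}-\Delta_s+\eta_s+f(z_s)-M\sum_{v=(l,\pm)}\pm\chi_{s,l}f_v(z_{s-k_l}).
$$

Each $l$ refers to one fixed source sensor. By the previous paragraph, the last two terms vary over $\mathcal T$ by at most $CME/\sqrt{\kappa T}$. After centering, the left side thus has Euclidean norm at most $CME/\sqrt\kappa$, where we used $\kappa\le1$. By assumption, this norm is at least $\sqrt{\kappa T}\,\|\hat\vartheta_j-\vartheta_j\|_2$. ∎

## H Lower Bounds

**Proof of Theorem 3.1(a).** Let the $\zeta_t$ be i.i.d. standard Gaussian, and draw $\vartheta$ uniformly from $(0,1)$. Let $F_\vartheta$ have density $2\vartheta$ on $[0,\frac12]$ and $2(1-\vartheta)$ on $(\frac12,1]$. Take $g=F_\vartheta^{-1}\circ\Phi$.

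Then $F_\vartheta(\frac12)=\vartheta$, and the indicators $\mathbf 1\{y_t\le\frac12\}$ are sufficient for $\vartheta$. After $n$ readings, the expected posterior variance of $\vartheta$ is $1/(6(n+2))$. Summing over $0\le n<T$ proves the bound on average over $\vartheta$, and hence for some $\vartheta$. ∎

**Proof of Theorem 3.1(b).** This system has $\mathbf A=\mathbf B=\mathbf C=1$, $u_t=1$, unit process noise and no output noise. So $\bar{\mathbf A}=0$ and $\zeta_1=e_1$. Draw independent fair bits $b_1,b_2,\dots$, and take

$$
g(c)=c+\sum_{k\ge1}b_k\mathbf 1\{k\le c\}.
$$

Call $t$ a *record* if $\zeta_t>\max\{0,\zeta_1,\dots,\zeta_{t-1}\}$. Reverse the increments. The probability of a record is then at least $\mathbb P(e_1>0)$ times the probability that a random walk with $N(1,1)$ steps stays positive forever. This is a positive absolute constant.

At a record, let $k$ be the smallest integer above $\zeta_t$. The readings so far do not involve $b_k$. Condition on $\zeta_1,\dots,\zeta_t$ and on all the other bits, and put $y=g(k-)+\frac12$. The two values of $b_k$ give values of $F_{t+1,1}(y)$ that differ by

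$$
\mathbb P\big(\zeta_{t+1}\in[k,k+\tfrac12]\mid\zeta_t\big)\ge\varphi(1)/2 .
$$

Every forecast thus has conditional expected squared error at least $\varphi(1)^2/16$. Sum over $t<T$, and fix bits that attain at least the average regret. ∎

## I Related Work

**Wiener systems.** Greblicki (1992) studies nonparametric identification with noise before an invertible nonlinearity, under white Gaussian inputs. Hagenblad et al. (2008) develop parametric maximum likelihood, which is non-convex. Parameterizing the inverse sensor (Kalafatis et al., 1995) and replacing products of parameters by free parameters (Bai, 1998) are classical devices. Pelckmans (2011) gives a convex, order-based method for monotone Wiener systems with finite impulse response. These works do not give regret bounds under adaptive inputs.

**Transformation models.** The Jacobian likelihood for a transformed response goes back to Box and Cox (1964), and Hothorn et al. (2018) use its convexity for observed covariates. Step-function likelihoods appear in Zeng and Lin (2007), and logarithms of spacings in Cheng and Amin (1983). Root-$n$ asymptotics are known for i.i.d. transformation models (Horowitz, 1996) and for stationary copula time series (Chen and Fan, 2006). These are the closest statistical precedents. In our setting the regressors are themselves hidden behind the transformation, the design is adversarial, and the bounds are uniform over sensors at every finite horizon.

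**Online learning of dynamical systems.** Convex relaxation of linear systems was developed by Hazan et al. (2017). The truncated filter in Section 2.2 is standard in the work cited in the introduction. Sattar et al. (2024) treat an observation map that is bilinear in the state and the input. The $T^{1/3}$ lower bound of Kotłowski et al. (2016) does not apply to our problem, because there the noise follows the monotone map.

**Techniques.** The plan of convexifying a flow through its derivative, and the form (1.1), come from Shah et al. (2022). Our weighted copies are an instance of the perspective formulation in disjunctive programming (Ceria and Soares, 1999). The mean of $S_n$ is computed by Stein's identity, and Lemma F.2 is a chaining argument. The new steps are the decomposition in Lemma F.1 and the proof that this relaxation keeps the parametric rate.

## J Useful Facts

**Fact J.1 (Freedman, 1975).** Let $Y_1,\dots,Y_N$ be martingale differences with $|Y_s|\le b$. Let $W_n$ be the sum of the first $n$ conditional variances, and let $L\ge1$. With probability at least $1-2Ne^{-L}$, for all $n\le N$,

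$$
\Big|\sum_{s\le n}Y_s\Big|\le C\big(\sqrt{LW_n}+bL\big).
$$

This is Freedman's inequality with a union bound over the variance levels $b^2,2b^2,\dots,Nb^2$.

**Fact J.2 (Abbasi-Yadkori et al., 2011, Theorem 1).** Let $\Psi_s$ be predictable, let $e_s$ be conditionally $1$-sub-Gaussian, and let $V_n=\varepsilon_0I+\sum_{s\le n}\Psi_s\Psi_s^\top$ with $\varepsilon_0>0$. With probability at least $1-\delta$, for all $n$,

$$
\Big\|\sum_{s\le n}e_s\Psi_s\Big\|_{V_n^{-1}}^2\le\log\det(V_n/\varepsilon_0)+2\log(1/\delta).
$$

**Fact J.3 (Abbasi-Yadkori et al., 2011, Lemma 11).** For any vectors $\Psi_s$, with $V_n$ as above,

$$
\sum_{s\le N}\min\big\{1,\|\Psi_s\|^2_{V_{s-1}^{-1}}\big\}\le2\log\det(V_N/\varepsilon_0).
$$
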